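# On the Failure of Federated Softmax Policy Gradient under Arbitrarily Small Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global guarantees in federated reinforcement learning usually say that the error decreases to a floor, and that this floor is small when the agents' environments are close. We prove that federated softmax policy gradient (S-FedPG) with unrestricted local training admits no such guarantee. For every discount factor $\gamma>1/2$ and every $\varepsilon>0$, we construct agents with identical dynamics, a common optimal policy, and rewards within $\varepsilon$ of each other. Started from the uniform policy, S-FedPG stays a constant away from the optimum at every round. The instance has a constant number of states and $\operatorname{polylog}(1/\varepsilon)$ actions and agents, and $\operatorname{poly}(1/\varepsilon)$ local steps suffice. The failure is stable under small perturbations of the updates. For short local training with arbitrary participation, we find a threshold at $\gamma=1/2$. Below it, the floor is linear in the heterogeneity, with no assumption on the trajectory. Above it, heterogeneity exponentially small in the number of states can cause a constant error. Natural gradient updates avoid both failures, for any number of local steps.

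## 1 INTRODUCTION

**Table 1.** Limiting error under heterogeneity $\zeta$, with step size $\eta$, $H$ local steps and $S$ states. Factors depending only on $\gamma$ are omitted. Rows with $\Omega(1)$ are worst-case lower bounds.

| Algorithm | Local budget $\eta H$ | Participation | Condition | Limiting error |
|---|---|---|---|---|
| S-FedPG (Labbi et al., 2026) | small | full | Łojasiewicz coefficient $\ge\mu$ along the run | $O(\zeta/\sqrt\mu)$ |
| S-FedPG (Theorem 4.1) | $\operatorname{poly}(1/\zeta)$ | full | $\gamma>1/2$ | $\Omega(1)$ for every $\zeta>0$ |
| S-FedPG (Theorem 5.1) | small | arbitrary | $\gamma<1/2$ | $O(\zeta)$ |
| S-FedPG (Theorem 5.2) | one step | arbitrary | $\gamma>1/2$ | $\Omega(1)$ for $\zeta=e^{-\Omega(S)}$ |
| Natural gradient (Theorem 6.1) | any | arbitrary | $\eta\le\zeta$ or $H\ge1/\zeta$ | $O(\zeta)$ |

Federated reinforcement learning (FRL) trains one policy on several environments without pooling their data. To save communication, each agent takes many gradient steps on its own, and a server occasionally averages the parameters. The environments are never exactly equal, so some loss is expected. The theory of FRL rests on the principle that this loss is small when the environments are close. The principle has been proved for federated Q-learning (Jin et al., 2022) and for federated SARSA (Zhang et al., 2024).

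Labbi et al. (2026) established it for softmax policy gradient under two restrictions. First, the whole local run must be shorter than one standard gradient step. Second, a Łojasiewicz coefficient must stay bounded below along the trajectory, and the floor depends on this unknown bound. Their work leaves open whether the principle holds for the algorithm itself.

We show that it does not. The failure is permanent, and it occurs in the most favorable heterogeneous setting. The agents share their dynamics, so the federated objective is the return of a single Markov decision process (MDP) and has no spurious local maximum. They also share an optimal policy, which each of them would find by training alone.

The cause is that softmax policy gradient learns at a different speed in each state. A tiny preference among nearly equivalent actions can stop learning in a state almost completely. Nearly identical agents can therefore optimize different subsets of states. Each agent improves its own policy, but averaging cancels the improvements.

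We make three contributions.

- We prove that S-FedPG with long local training can keep a constant error forever under arbitrarily small heterogeneity. This holds with full participation, exact gradients, uniform initialization and a uniform initial state distribution.
- We show that $\gamma=1/2$ is the robustness threshold for short local training with arbitrary participation. The lower bound also applies to a single agent whose critic has an exponentially small error.
- We show that natural gradient updates restore a dimension-free floor for every discount factor and every local budget.

Section 2 discusses earlier work and Section 3 fixes the setting. Sections 4, 5 and 6 present the three results. Full proofs are in the supplementary materials.

## 2 RELATED WORK

**Policy Gradient Methods.** Exact softmax policy gradient converges to the optimal value when the initial distribution has full support (Agarwal et al., 2021; Mei et al., 2020). This holds for every constant step size (Liu et al., 2024). Li et al. (2023) showed that convergence can take exponential time, because a suboptimal action can absorb probability before the optimal one does. We use this known delay effect to make our construction work from the uniform policy. Their example concerns slow convergence, whereas ours never approaches the optimum. Lattimore (2026) studies failures caused by sampling noise in bandits. Our examples need no noise.

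**Federated RL.** Jin et al. (2022) introduced the heterogeneous setting studied here. Wang et al. (2025) showed that local steps slow down federated Q-learning. For policy methods, Wang et al. (2024) proved convergence to stationary points, and Yang et al. (2024) analyzed natural gradients with heterogeneous rewards. Xie and Song (2023) showed that a local improvement can hurt the global objective when heterogeneity outweighs the local advantage. The closest work is Labbi et al. (2026). Our lower bounds lie outside the hypotheses of their theorems and show that these theorems do not extend to long local training.

**FedAVG and Inexact Policy Improvement.** Local steps are known to shift the fixed point of federated averaging (Pathak and Wainwright, 2020; Charles and Konečný, 2021). In those convex examples, the shift vanishes as the clients become identical. Approximate policy iteration amplifies evaluation errors by $O((1-\gamma)^{-2})$ (Bertsekas and Tsitsiklis, 1996). Asynchronous variants can cycle (Williams and Baird, 1993), and partial steps toward a multi-step greedy policy can decrease the value (Efroni et al., 2018). These last two phenomena are conceptual ancestors of ours. The condition $\gamma<1/2$ also appears in the analysis of Monte Carlo control by Delattre and Fournier (2025).

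## 3 PRELIMINARIES

**Problem Setting.** Agent $c$ has an MDP with kernel $P_c$ and rewards $r_c\in[0,1]$. The agents share $S$ states, $A$ actions, a discount factor $\gamma$, and an initial distribution $\rho$ with $\rho_{\min}=\min_s\rho(s)>0$. We normalize values to lie in $[0,1]$:
$$
q_c^\pi=(1-\gamma)r_c+\gamma P_cv_c^\pi,\qquad v_c^\pi(s)=\sum_a\pi(a|s)q_c^\pi(s,a),\qquad \alpha_c^\pi=q_c^\pi-v_c^\pi .
$$
Let $v_c^\star$ be the optimal value and $d_c^\pi\ge(1-\gamma)\rho$ the discounted state distribution. Policies have the form $\pi_\theta(a|s)\propto e^{\theta(s,a)}$. We write $J_c(\theta)=\rho^\top v_c^{\pi_\theta}$ and $J_c^\star=\rho^\top v_c^\star$. With $M$ agents, $J$ and $J^\star$ denote their averages.

Let $\varepsilon_r$ be the largest difference between the rewards of two agents. Let $\varepsilon_P$ be the largest $\ell_1$ distance between their transition laws at a state-action pair. The Bellman equation gives
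$$
\|q_c^\pi-q_{c'}^\pi\|_\infty\le\zeta:=\varepsilon_r+\frac{\gamma\varepsilon_P}{1-\gamma}\qquad\text{for all }c,c',\pi .
$$

**The Algorithm.** In round $r$ of S-FedPG, each agent starts from $\theta^r$ and performs $H$ steps of
$$
\theta(s,a)\leftarrow\theta(s,a)+\eta\,d_c^{\pi_\theta}(s)\,\pi_\theta(a|s)\,\alpha_c^{\pi_\theta}(s,a).\tag{1}
$$
The server sets $\theta^{r+1}$ to the average of the results. Step (1) is exact gradient ascent on the unnormalized return with learning rate $(1-\gamma)^2\eta$. For S-FedPG we assume $\eta\le1/5$.

We call $T=\eta H$ the *local budget*. In this notation, Labbi et al. (2026) assume $T\le(1-\gamma)/592$. Under *arbitrary participation*, each round uses an arbitrary nonempty finite set of agents from a possibly infinite population.

**Single-Agent Regularity.** Fix a local run and a state $s$. Let $x_h\in\mathbb R^A$ be the logits at $s$ after $h$ steps. Update (1) preserves their sum, so we center them to have sum zero. Let $\pi_h,\alpha_h,v_h,d_h$ denote the current quantities, and define
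$$
w_h=\eta d_h(s),\qquad y_h(a)=e^{-x_h(a)},\qquad Z_h=\sum_ae^{x_h(a)},\qquad u_h=\sum_{j<h}\frac{w_j}{Z_j}.
$$
Then $\prod_ay_h(a)=1$, $Z_h\ge A$, and $\pi_h(a)=1/(y_h(a)Z_h)$. We call $\eta h$ the *time* and $u_h$ the *clock* of $s$. The symbol $\Delta$ denotes a one-step increment.

**Lemma 3.1.** *Along a local run:*

1. *$\Delta v_h(s)\ge\|\Delta x_h\|_2^2$. In particular, values are nondecreasing and $\sum_h\|\Delta x_h\|_2^2\le1$.*
2. *$\Delta y_h(a)=-\phi_h(a)\,\alpha_h(a)\,\Delta u_h$ for some $\phi_h(a)\in[0.9,1.2]$. Moreover, $\Delta y_h(a)\ge-\alpha_h(a)\Delta u_h$.*

Monotonicity is well known (Agarwal et al., 2021; Liu et al., 2024). The second statement says that a state learns at the speed of its own clock. One large logit makes $Z_h$ large and nearly stops this clock.

## 4 FEDPG WITH LONG LOCAL TRAINING

**Theorem 4.1 (Permanent failure).** *Fix $\gamma\in(1/2,1)$. There are positive constants $K,C_\star,c_\star,n_0$, depending only on $\gamma$, such that for every integer $n\ge n_0$ there is an instance with*
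$$
S=6K+4,\qquad A=n^3+1,\qquad M=3Kn^3,\qquad \rho\text{ uniform},\qquad \varepsilon_P=0,\qquad \varepsilon_r=e^{-n},
$$
*and with the following two properties.*

1. *One deterministic policy is optimal for all agents.*
2. *Whenever $\eta\le1/5$ and $e^{C_\star n}\le\eta H\le e^{n^{3/2}}$, S-FedPG with full participation and $\theta^0=0$ satisfies*
$$
J^\star-J(\theta^r)\ge c_\star\qquad\text{for every }r\ge0 .
$$

Thus no bound on the limiting error that depends only on $\gamma,S,A,M,\rho_{\min}$ and $\zeta$ can have the form $\zeta^{p}\operatorname{poly}(S,A,M,1/\rho_{\min})$ with $p>0$. On the same instance, S-FedPG with $H=1$ converges to $J^\star$, because it is exact policy gradient for the averaged reward.

**The Instance.** Choose $\delta\in(0,1)$ and an integer $K\ge2$ such that $\beta=\gamma(1-\delta)$ satisfies
$$
\frac{K-1}{K}\cdot\frac{\beta}{1-\beta}>1.\tag{2}
$$
This is possible because $\gamma>1/2$. Put $m=n^3$ and label the actions $0,1,\dots,m$. There are three kinds of states.

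- Three *absorbing states* have constant rewards $0$, $0.9$ and $0.95$.
- One *timer* $b$ delays learning at the start. Action $0$ gives reward $1$ and stays at $b$. Another $m_1=\lceil n^2/10\rceil$ actions give reward $0.9$ and lead to the absorbing state with that reward. The remaining actions give reward $0$ and lead to the absorbing state with reward $0$.
- There are $6K$ *doors* $(i,j,\ell)$, with $i\ne j$ in $\{1,2,3\}$ and $\ell\in\{1,\dots,K\}$. We say that this door lies in *room* $i$.

At door $(i,j,\ell)$, let $k$ be the third index.

- Action $0$ *crosses*. It leads to the partner door $(j,i,\ell)$ with probability $1-\delta$, and to the timer otherwise.
- Actions $1,\dots,m$ *wander*. They lead to $(i,k,\ell')$, with $\ell'$ uniform, with probability $1-\delta$. Otherwise they lead to the absorbing state with reward $0.95$.

Agents are indexed by triples $(k,\ell,a_\circ)\in\{1,2,3\}\times\{1,\dots,K\}\times\{1,\dots,m\}$. Writing $i,j$ for the other two rooms, such an agent splits the doors into three groups.

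- Its *frozen doors* are all doors in room $k$, together with $(i,j,\ell)$ and $(j,i,\ell)$.
- Its *leaders* are $(i,j,\ell')$ and $(j,i,\ell')$ for $\ell'\ne\ell$.
- Its *followers* are $(i,k,\ell')$ and $(j,k,\ell')$ for all $\ell'$.

The agent receives reward $e^{-n}$ for playing $a_\circ$ at one of its frozen doors. All other door rewards are zero. This bonus is the only difference between agents.

***Sketch of proof.*** Let $L=\log T$. The timer makes crossing look bad at the start of the first round, so the crossing logits become very negative. Once the timer is solved, it is optimal to cross everywhere.

Consider one agent. At its frozen doors, the bonus makes $a_\circ$ dominant before crossing can recover. The clocks of these doors nearly stop, and the agent optimizes the other doors only. Its leaders learn to cross back and forth, and their crossing logits end near $L$. A follower can either cross into the frozen room or wander toward the leaders. By (2), wandering is better, so its crossing logit ends near $-L$.

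Each door is frozen, a leader and a follower in proportions $K+1$, $K-1$ and $K$. The server therefore maps a crossing logit $x$ to approximately
$$
\frac{(K+1)x+(K-1)L-KL}{3K}=\frac{(K+1)x-L}{3K}.
$$
This map has an attracting fixed point at $-L/(2K-1)$. Averaging over $a_\circ$ also rebalances the wandering logits, so the same events recur in every round. $\square$

The full proof, in Appendix B, exhibits a set that one round maps strictly inside itself. The failure therefore survives perturbations of the algorithm.

**Corollary 4.2 (Stability).** *Fix an instance, $\eta$ and $H$ as in Theorem 4.1.*

1. *For all sufficiently small temperatures $\lambda>0$, the same conclusion holds for entropy-regularized FedPG with exact gradients, with or without the projection of Labbi et al. (2026).*
2. *Suppose that gradients are estimated by REINFORCE from $B$ trajectories of a fixed, sufficiently large length. Then the conclusion holds for the first $R$ rounds with probability at least $1-C'Re^{-c'B}$, where $C',c'>0$ do not depend on $R$ or $B$.*

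**Remark 4.3 (Maximal error).** From a suitable initialization, the error can cover the whole value range. Keep only the doors, set $\delta=0$, and give reward $1$ for crossing. The proof then applies with $z\equiv z_\star=1-\gamma$, in the notation of Appendix B. For an open set of initializations, $\sup_rJ(\theta^r)\to0$ as $n\to\infty$, although $J^\star=1$.

## 5 FEDPG WITH SHORT LOCAL TRAINING

We now consider small budgets. Define the mixing coefficient
$$
\kappa=\sup_c\max_{s,a,s',a'}\tfrac12\|P_c(\cdot|s,a)-P_c(\cdot|s',a')\|_1\le1 .
$$

**Theorem 5.1 (Unconditional floor).** *Assume $\gamma\kappa<1/2$ and $\eta H\le(1-2\gamma\kappa)/30$. For any initialization and any participation, every agent $c$ satisfies*
$$
\limsup_{r\to\infty}\|v_c^\star-v_c^{\pi_{\theta^r}}\|_\infty\le\frac{5\zeta}{(1-\gamma)(1-2\gamma\kappa)} .
$$

This floor involves no Łojasiewicz coefficient and does not depend on $S$, $A$ or $\rho_{\min}$. The theorem covers all instances with $\gamma<1/2$, and all discount factors when $\kappa\le1/2$.

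***Sketch of proof.*** Let $g$ be the largest optimality gap of an action whose probability does not tend to zero. The suboptimality of the current policy distorts action comparisons by at most $2\gamma\kappa g+o(1)$. If $g$ is much larger than $\zeta/(1-2\gamma\kappa)$, every agent sees that this action is worse than the optimal one. Its probability then tends to zero, a contradiction. $\square$

The constant $1/2$ cannot be increased.

**Theorem 5.2 (Exponential amplification).** *Fix $\gamma\in(1/2,1)$. For every sufficiently large $k$ there is a deterministic MDP, indexed by $0$, with $3k+1$ states, four actions and uniform $\rho$, with the following property. For every $\eta\le1/5$, there are an initialization and a sequence of agents such that:*

1. *All agents have kernel $P_0$, and $\|r_c-r_0\|_\infty\le4(2\gamma)^{-k}$.*
2. *S-FedPG with $H=1$ and one agent per round satisfies $J_0^\star-J_0(\theta^r)\ge(1-\gamma)/10$ for all $r$.*

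***Sketch of proof.*** We build an MDP in which any two deterministic policies are connected by a sequence of switches between almost tied actions. A small reward perturbation can carry out one such switch. It can also slow the clocks of the other states enough to keep their choices fixed in the meantime. Repeating a closed tour of switches keeps a constant fraction of the states on a bad action. $\square$

**Remark 5.3 (Single-agent implications).** The same iterates arise in the fixed MDP $0$ from policy gradient with a critic error of at most $4(1-\gamma)(2\gamma)^{-k}$. Softmax policy gradient can thus amplify evaluation errors exponentially in the number of states. Approximate policy iteration cannot.

Both theorems are proved in Appendix C.

## 6 NATURAL GRADIENT UPDATES

Both failures exploit state-dependent clocks. The natural gradient removes them by replacing (1) with
$$
\theta(s,a)\leftarrow\theta(s,a)+\eta\,q_c^{\pi_\theta}(s,a).\tag{3}
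$$
The server still averages logits.

**Theorem 6.1.** *Run (3) from $\theta^0=0$, with any $\eta>0$, any $H$ and any participation. After $R\ge1$ rounds, every agent $c$ satisfies*
$$
\|v_c^\star-v_c^{\pi_{\theta^R}}\|_\infty\le\frac1{(1-\gamma)^2}\left(2\zeta+\frac{\log A}{\eta RH}+\min\Big\{\frac\eta8,\frac1H\Big\}\right).
$$

The proof, in Appendix D, adapts the mirror descent argument of Even-Dar et al. (2009) and Agarwal et al. (2021). Its potential is convex in the logits, so averaging does not undo its decrease. On the instance of Theorem 4.1, with the same $\eta$ and $H$, one round of (3) gives error $O(e^{-n})$.

## 7 CONCLUSION

Similar environments do not guarantee that federated softmax policy gradient learns a good policy. Long local training can turn arbitrarily small heterogeneity into a permanent constant error. With changing participants, a single local step can do the same once $\gamma>1/2$. Natural gradient updates have neither weakness.

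We have not settled the case of full participation with a small budget and $\gamma\kappa\ge1/2$. Theorem 5.2 shows that a polynomial floor there cannot be proved by treating heterogeneity as an arbitrary bounded error. It also remains open whether drift corrections such as SCAFFOLD (Karimireddy et al., 2020) make long local training safe.

# Supplementary Materials

## A Proof of Lemma 3.1

Drop the index $h$ and put $g_a=\pi(a)\alpha(a)$. Then $\sum_ag_a=0$, $|g_a|\le1$ and $\Delta x(a)=wg_a$. The next policy $\pi'$ satisfies
$$
\sum_a\pi'(a)\alpha(a)=\frac{\sum_ag_a(e^{wg_a}-1)}{\sum_a\pi(a)e^{wg_a}}\ge e^{-2w}w\sum_ag_a^2\ge\|\Delta x\|_2^2,
$$
because $w\le1/5$. The vector $\Delta v$ is obtained by applying $\sum_{t\ge0}\gamma^tP_{\pi'}^t$ to these nonnegative quantities. This proves the first claim.

For the second, put $t=\Delta x(a)$. Then $|t|\le1/5$, $y(a)t=\alpha(a)\Delta u$ and $\Delta y(a)=y(a)(e^{-t}-1)$. Take $\phi=(1-e^{-t})/t$, with $\phi=1$ if $t=0$, and use $e^{-t}-1\ge-t$. $\square$

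## B Analysis of Long Local Training

### B.1 The invariant set

Throughout, $n$ is large and $L=\log T\in[C_\star n,\sqrt m]$. Constants $c,C>0$ and all asymptotic notation depend only on $\gamma$. They are uniform over $\eta$, $H$, the agent and the starting point. The symbol $\Theta(1)$ denotes a positive quantity bounded above and below. We take $C_\star=\max\{8K,2C_1\}$, with $C_1$ from Lemma B.2.

Let $\Psi(\theta)=\sum_{a\ge1}e^{\theta(b,a)-\theta(b,0)}$ be the odds against action $0$ at the timer. Let $\mathcal U$ be the set of parameters such that $\Psi\le1/n$ and the centered logits at every door satisfy
$$
-\frac L2\le x(0)\le-\frac L{4K},\qquad \max_{a,a'\ge1}|x(a)-x(a')|\le1 .
$$
These conditions imply $|x(a)|\le2$ for $a\ge1$. Let $\mathcal F$ denote one round of S-FedPG.

**Proposition B.1.** *If $\theta\in\mathcal U\cup\{0\}$, then $\Psi(\mathcal F(\theta))\le C/T$. Moreover, every $\theta'$ with $\|\theta'-\mathcal F(\theta)\|_\infty\le1/(4m)$ belongs to $\mathcal U$.*

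In Sections B.2–B.5 we fix an agent $(k,\ell,a_\circ)$ and a local run from $\theta\in\mathcal U\cup\{0\}$. At the state under consideration, $p$ denotes the probability of action $0$. Since $\rho$ is uniform and $S$ is constant, $w_h=\Theta(1)\eta$. Put
$$
\sigma=(1-\gamma)e^{-n},\qquad z=\gamma\delta\,(v(b)-0.95),\qquad z_\star=\frac{\gamma\delta}{20},\qquad \tilde v=v-\frac{0.95\,\gamma\delta}{1-\beta}.
$$
Note that $z\le z_\star$. Shift $q$ in the same way as $v$. For a door $s$, let $s^\dagger$ be its partner and $\bar v(s)$ the mean of $\tilde v$ over the $K$ doors reached by wandering. Then
$$
\tilde q(s,0)=z+\beta\tilde v(s^\dagger),\qquad
\tilde q(s,a)=\sigma\mathbf 1\{s\text{ frozen},\,a=a_\circ\}+\beta\bar v(s)\quad(a\ge1).\tag{4}
$$
The gain of crossing over unrewarded wandering is
$$
G(s)=z+\beta\big(\tilde v(s^\dagger)-\bar v(s)\big)\in[-1,1].
$$

### B.2 The timer

**Lemma B.2.** *There is a constant $C_1$ such that $z=z_\star-o(1)$ from time $e^{C_1n}$ onward, and $\Psi\le C/T$ at the end of the run. If $\theta=0$, then $z\le-z_\star$ up to time $e^{2n}$.*

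*Proof.* Write $v=v(b)$. The three types of action have advantages $(1-\gamma)(1-v)$, $0.9-v$ and $-v$. The Bellman equation gives
$$
(1-p)/10\le1-v\le(1-p)/(1-\gamma).\tag{5}
$$

*Final phase.* Suppose $v>0.95$ at some step, and hence at all later steps. Then $p>1/2$, every logit other than $x(0)$ decreases, and $\Delta x(0)\ge c\eta\Psi$. Therefore $\Delta(1/\Psi)\ge c\eta$. Together with (5), this proves the lemma for $\theta\in\mathcal U$.

*Initial delay.* Let $\theta=0$. Actions of the same type keep equal logits. Write $y^{(0)},y^{(1)},y^{(2)}$ for the $y$-coordinates of the three types, in the order above. Put $E_h=\sum_{j<h}(1-v_j)\Delta u_j$.

We show by induction that $v_h\le0.9$ while $u_h\le4$. If this holds before step $h$, Lemma 3.1 gives $0<y_h^{(1)}\le1-0.9(E_h-u_h/10)$. Thus $E_h\le10/9+u_h/10$. Since $1-\gamma<1/2$,
$$
y_h^{(0)}\ge1-E_h/2\ge1/5,\qquad 0.9u_h-1/9\le1+u_h-E_h\le y_h^{(2)}\le6 .
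$$
The actions of value $0$ then have total probability at least $(m-m_1)p/30\ge p$. This gives $v_h\le0.9$ and completes the induction.

When $3\le u_h\le4$, we have $y^{(2)}_h\ge2$. The product of the $y$-coordinates is one, so
$$
Z_h\ge1/y_h^{(1)}\ge(2^{m-m_1}/5)^{1/m_1}\ge e^{3n}.
$$
The clock therefore needs time at least $e^{3n}/2$ to pass $4$. Until then $v\le0.9$, which means $z\le-z_\star$.

*End of the delay.* While $v\le0.95$, action $0$ has advantage at least $c$. Positivity of $y^{(0)}$ then gives $u_h\le C$, so all $y$-coordinates are at most $C$. The product constraint gives $1/y^{(1)}\le C^{(m+1)/m_1}\le e^{Cn}$. Also $y^{(2)}\ge1$, and $1-p\ge c$ by (5). Hence $Z_h\le e^{Cn}$, and this phase lasts at most time $e^{Cn}$. The final phase then applies. $\square$

### B.3 Identical actions

At a door, let $I$ be the set of unrewarded wandering actions. At most two actions lie outside $I$. Define
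$$
\Sigma_h=\sum_{a\notin I}x_h(a),\qquad \Xi_h=\Sigma_h-\Sigma_0,\qquad \omega_a=\frac{e^{x_0(a)}}{\sum_{a'\ge1}e^{x_0(a')}} .
$$

**Lemma B.3.** *For all $h\le H$ and $a\in I$, we have $|\Xi_h|\le CL$, $|x_h(a)|\le3$, and*
$$
x_h(a)-x_0(a)=-\omega_a\Xi_h+O(1/m).
$$

*Proof.* Suppose $|x_j(a)|\le3$ on $I$ for all $j<h$. Then $|x_h(a)|\le4$ on $I$.

Since the logits sum to zero, $|\Delta\Sigma_j|\le C\eta m/Z_j$. Also $Z_j\ge e^{\Sigma_j/2}$. Hence $e^{\Sigma_j/2}$ grows by at most $C\eta m$ per step, and $\Sigma_h\le CL$. Lemma 3.1 gives $y_h(a)\le y_0(a)+2T$ for every action, so $\Sigma_h\ge-CL$. Thus $|\Xi_h|\le CL$.

The actions in $I$ have the same advantage and comparable probabilities. Their increments therefore have the same sign and satisfy
$$
|\Delta x_j(a)|\le C|\Delta\Sigma_j|/m\le C\|\Delta x_j\|_2/m .
$$
Moreover, $\Delta y_j(a)=-\alpha_j(a)\Delta u_j+O(|\Delta x_j(a)|^2)$. Summing and using Lemma 3.1(1), we obtain
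$$
y_h(a)=y_0(a)+t+O(m^{-2})\qquad(a\in I),
$$
where $t$ does not depend on $a$.

Now $\sum_{a\in I}\log(y_h(a)/y_0(a))=\Xi_h$, and all these $y$-coordinates lie in $[e^{-4},e^4]$. This forces $|t|\le CL/m$. Consequently,
$$
x_0(a)-x_h(a)=te^{x_0(a)}+O(L^2/m^2).
$$
Summing over $I$ gives $t=\Xi_h/\sum_{a\in I}e^{x_0(a)}+O(L^2/m^2)$. Since $L^2\le m$ and $I$ omits at most one wandering action, the stated formula follows. It implies $|x_h(a)|\le2+o(1)$, which closes the induction. $\square$

In particular, $\sum_{a\in I}e^{x_h(a)}=\Theta(1)m$ throughout the run.

### B.4 Frozen doors

**Lemma B.4.** *At a frozen door, $p\le1/m$ throughout the run, and*
$$
x_H(a_\circ)=L-n+\log m+O(1).
$$
*If $\theta\in\mathcal U$, then $x_H(0)=x_0(0)+o(1)$. If $\theta=0$, then $x_H(0)\in[-3n,0]$.*

*Proof.* Let $f$ be the total probability of $I$, and put $X=x(a_\circ)-\log m$. We have
$$
\alpha(a_\circ)=f\sigma+p(\sigma-G).
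$$
Whenever $x(0)\le0$, Lemma B.3 gives $\pi(a_\circ)f=\Theta(1)/\cosh X$. Since $|\Delta X|\le1/5$, the mean value theorem then gives
$$
\Delta\sinh X=\Theta(1)\,\eta\,\alpha(a_\circ)/f.\tag{6}
$$

*Step 1: a starting point.* We find a step $h_1$ with $\eta h_1\le e^{2n}$ at which $x(0)\le-2$, $|\sinh X|\le Cm$, and
$$
\Gamma:=\frac{e^{x_{h_1}(0)}\,(L+e^{-X_{h_1}})}{m\sigma}=o(1).
$$
If $\theta\in\mathcal U$, take $h_1=0$. Indeed, $x_0(0)\le-2n$, so $\Gamma\le Ce^{-n}$.

Let $\theta=0$, and consider times up to $e^{2n}$. If $x(0)\le0$ at every door, then $p\le1/m$ at every door, and (4) gives $|\tilde v|\le C/m$ on the doors. Lemma B.2 then gives $G\le-z_\star/2$. By induction, $x(0)\le0$ and $\alpha(0)\le-c$ at every door throughout this period. Hence $y_h(0)\ge1+cu_h$.

At a frozen door we now have $f\sigma\le\alpha(a_\circ)\le\sigma+p$. By (6), the first step $h_1$ with $X\ge0$ occurs by time $Cm/\sigma\le e^{2n}$. At that step $y(a_\circ)\le1/m$. Lemma 3.1 and the bound $p\le1/(my(0))$ give
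$$
1-\frac1m\le\sum_{h<h_1}\Big(\sigma+\frac1{m(1+cu_h)}\Big)\Delta u_h\le\sigma u_{h_1}+\frac{Cn}m .
$$
Thus $u_{h_1}\ge1/(2\sigma)$, and $c/\sigma\le y_{h_1}(0)\le1+2e^{2n}$. In particular, $\Gamma\le CL/m=o(1)$.

*Step 2: the rest of the run.* As long as $|x_h(0)-x_{h_1}(0)|\le1$, we have
$$
p/f\le Ce^{x_{h_1}(0)}/m=o(\sigma).
$$
Therefore $\alpha(a_\circ)=(1+o(1))f\sigma$, and (6) becomes $\Delta\sinh X=\Theta(1)\eta\sigma$.

The quantity $\sinh X$ reaches $1$ within time $C(1+e^{-X_{h_1}})/\sigma$. After a further time $\tau$, we have $f\le C/(1+\sigma\tau)$. Hence $\sum_{h\ge h_1}\eta f_h\le C(L+e^{-X_{h_1}})/\sigma$. The total movement of $x(0)$ is then at most $\sum_{h\ge h_1}\eta p_h\le C\Gamma=o(1)$.

The condition of Step 2 therefore holds until the end of the run. Finally, $\sinh X_H=\Theta(1)\sigma T$, which gives the formula for $x_H(a_\circ)$. $\square$

### B.5 Leaders and followers

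**Lemma B.5.** *At a leader, $x_H(0)=L+O(\log n)$. At a follower, $x_H(0)=-L+O(\log n)$.*

*Proof.* At these doors, $\Delta x(0)=wp(1-p)G$. Put $X=x(0)-\log m$. Lemma B.3 gives $p(1-p)=\Theta(1)/\cosh X$, so
$$
\Delta\sinh X=\Theta(1)\,\eta\,G.\tag{7}
$$
Let $\tau_0=me^{L/2}$, so that $e^{C_1n}\le\tau_0=o(T)$. At every time $\tau\ge\tau_0$, we have $|\sinh X|\le C\tau$ and $z=z_\star-o(1)$.

Fix $\epsilon>0$. Suppose that a leader has $\alpha(0)=(1-p)G\ge\epsilon$ throughout a time interval $[\tau,\tau']$, with $\tau\ge\tau_0$. Then $G\ge\epsilon$ and $\sinh X\le C/\epsilon$ on this interval. By (7), $\tau'<C_\epsilon\tau$ for a constant $C_\epsilon$.

Each leader $s$ therefore satisfies $\tilde v(s)\ge z+\beta\tilde v(s^\dagger)-\epsilon$ at some time in $[\tau,C_\epsilon\tau]$. Its partner is also a leader, and values are nondecreasing. The smallest value $\mu(\tau)$ of $\tilde v$ over the leaders thus obeys
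$$
\mu(C_\epsilon\tau)\ge z_\star-2\epsilon+\beta\mu(\tau).
$$
Given a constant $\epsilon'>0$, we choose $\epsilon$ small and iterate a constant number of times. This gives $\mu\ge z_\star/(1-\beta)-\epsilon'$ from some time $\tau_1=O(\tau_0)$ onward.

From then on, (4) gives $0\le\tilde v\le(z_\star+\sigma)/(1-\beta)$ at all doors. All doors in room $k$ are frozen, so (4) and Lemma B.4 give $\tilde v=o(1)$ there. A follower has its partner in room $k$, and $K-1$ of its $K$ wandering successors are leaders. It follows that
$$
G(\text{leader})\ge z_\star-\epsilon'-o(1),\qquad
G(\text{follower})\le z_\star-\beta\frac{K-1}K\Big(\frac{z_\star}{1-\beta}-\epsilon'\Big)+o(1).
$$
By (2), a small $\epsilon'$ makes the first bound at least $c$ and the second at most $-c$. Since $\tau_1=o(T)$, equation (7) gives $\sinh X_H=\Theta(1)T$ at leaders and $\sinh X_H=-\Theta(1)T$ at followers. $\square$

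### B.6 Averaging

*Proof of Proposition B.1.* The function $\Psi$ is convex, so Lemma B.2 gives $\Psi(\mathcal F(\theta))\le C/T$.

Fix a door, with logits $x$ before the round and $x'$ after it. Among the $3K$ pairs $(k,\ell)$, the door is frozen for $K+1$, a leader for $K-1$, and a follower for $K$.

*Crossing logit.* For $\theta\in\mathcal U$, Lemmas B.4 and B.5 give
$$
x'(0)=\frac{(K+1)x(0)-L}{3K}+O(\log n).\tag{8}
$$
For $\theta=0$, the same formula holds with $x(0)$ replaced by a number in $[-3n,0]\subset[-L/2,0]$. In both cases, $x'(0)$ is within $O(\log n)$ of $[-5L/12,-L/(3K)]$. It therefore lies in $[-L/2+1,-L/(4K)-1]$.

*Wandering logits.* For $\theta=0$, they remain equal by symmetry. Let $\theta\in\mathcal U$, and let $\bar\Xi$ be the average of $\Xi_H$ over the agents. By (8) and Lemma B.4,
$$
\bar\Xi=x'(0)-x(0)+\frac{K+1}{3K}(L-n)+O(\log n)\ge\frac L3-\frac n2-O(\log n)\ge\frac L4 .
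$$
Also $\bar\Xi\le CL$.

An action $a\ge1$ receives the bonus at this door for a fraction $(K+1)/(3Km)$ of the agents. Apply Lemma B.4 to these agents and Lemma B.3 to the others. Since $\omega_a\Xi_H=O(1)$, we get
$$
x'(a)=x(a)-\omega_a\bar\Xi+\frac{K+1}{3Km}(L-n+\log m)+O(1/m).
$$
The third term does not depend on $a$, and $\omega_a-\omega_{a'}=\Theta(1)(x(a)-x(a'))/m$. Since $L/m\to0$ and $L\to\infty$,
$$
|x'(a)-x'(a')|\le\Big(1-\frac{cL}m\Big)|x(a)-x(a')|+\frac Cm\le1-\frac1m .
$$
All three conditions defining $\mathcal U$ thus survive a perturbation of size $1/(4m)$. $\square$

*Proof of Theorem 4.1.* Always playing action $0$ gives $v(b)=1$. It also gives $\tilde v=z_\star/(1-\beta)$ and $G=z_\star>\sigma$ at every door. This policy satisfies the Bellman optimality equations of every agent.

By Proposition B.1, $\theta^r\in\mathcal U$ for all $r\ge1$. On $\mathcal U\cup\{0\}$, every door has $p\le1/m$, so $\tilde v=o(1)$ there for every agent. Doors make up at least three quarters of the states, and $\beta>1/2$. Hence
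$$
J^\star-J(\theta^r)\ge\tfrac32z_\star-o(1)\ge z_\star=:c_\star.\qquad\square
$$

*Proof of Corollary 4.2.* The vector field in (1) is globally Lipschitz (Mei et al., 2020, Lemma 7). By the discrete Grönwall inequality, there is $\epsilon_0>0$ such that gradient errors of norm at most $\epsilon_0$ change the result of a round by at most $1/(4m)$. This holds uniformly in the starting point.

The entropy term changes the gradient by at most a constant times $\lambda$, uniformly in $\theta$. The projection of Labbi et al. (2026) raises probabilities below $\tau_\lambda/2$ to $\tau_\lambda$, taking the mass from the most likely action, and $\tau_\lambda\to0$ as $\lambda\to0$. Door probabilities are bounded below on $\mathcal U$, so they are unaffected for small $\lambda$. At the timer, the projection increases $\Psi$ by $O(A\tau_\lambda)$. The iterates therefore stay in $\mathcal U$, which proves the first claim.

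The bias of truncated REINFORCE tends to zero with the trajectory length, uniformly in $\theta$. Fix a length for which it is at most $\epsilon_0/2$. The contribution of each trajectory is uniformly bounded. Hoeffding's inequality and a union bound over the $RMH$ local steps prove the second claim. $\square$

## C Analysis of Short Local Training

### C.1 Proof of Theorem 5.1

Fix the agent in the statement and drop its index. Write $\bar\gamma=\gamma\kappa$ and $\operatorname{gap}(s,a)=v^\star(s)-q^\star(s,a)$. Among pairs for which $\pi_{\theta^r}(a|s)$ does not tend to zero, let $(s,a)$ have the largest gap, $g$. Let $a^\star$ be optimal at $s$.

Local logits stay within $T$ of the server's logits. Local probabilities therefore stay within a factor $e^{2T}$ of the server's probabilities. Every local policy $\pi$ in round $r$ thus has mean gap at most $g+o(1)$ in each state, as $r\to\infty$. The vector $e=v^\star-v^\pi$ satisfies
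$$
e(s')=\sum_{a'}\pi(a'|s')\operatorname{gap}(s',a')+\gamma(P_\pi e)(s').
$$
It follows that
$$
\|e\|_\infty\le\frac{g+o(1)}{1-\gamma},\qquad \max e-\min e\le\frac{g+o(1)}{1-\bar\gamma}\le2g+o(1).
$$
It suffices to show that $g\le5\zeta/(1-2\bar\gamma)$. Since $q^\pi=q^\star-\gamma Pe$, every participant $c'$ has
$$
\alpha_{c'}^\pi(s,a^\star)-\alpha_{c'}^\pi(s,a)\ge(1-2\bar\gamma)g-2\zeta-o(1),\qquad
|\alpha_{c'}^\pi(s,a^\star)|\le2g+2\zeta+o(1).\tag{9}
$$

Define $y^r$ and $Z^r$ from the server's centered logits at $s$. The calculation of Appendix A gives, for every action $a'$,
$$
y^{r+1}(a')-y^r(a')=-\frac1{Z^r}\operatorname*{avg}_{c'}\sum_{h<H}w_{c',h}\,\phi_{c',h}(a')\,\alpha_{c',h}(s,a'),
$$
with $\phi_{c',h}(a')\in[e^{-3T},e^{3T}]$. Let $u^r$ be the clock with $u^0=0$ and increments $(Z^r)^{-1}\operatorname{avg}_{c'}\sum_hw_{c',h}$.

This clock diverges. Otherwise, all coordinates of $y^r$ would be bounded above. Their product is one, so $Z^r$ would be bounded. The increments of the clock would then be bounded below, a contradiction.

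The budget assumption gives $e^{6T}-1\le(1-2\bar\gamma)/4$. By (9), every term in the sum satisfies
$$
\frac{\phi(a^\star)\alpha(a^\star)-\phi(a)\alpha(a)}{\phi(a)}
\ge\alpha(a^\star)-\alpha(a)-(e^{6T}-1)|\alpha(a^\star)|
\ge\frac{(1-2\bar\gamma)g-5\zeta}2-o(1).
$$
If $(1-2\bar\gamma)g>5\zeta$, then $y^r(a)-y^r(a^\star)$ eventually grows at least linearly in $u^r$. Hence $\pi_{\theta^r}(a|s)\le1/y^r(a)\to0$, contrary to the choice of $(s,a)$. $\square$

### C.2 Proof of Theorem 5.2

**The MDP.** Each level $j=0,\dots,k-1$ has two states $s_j,s_j'$. Level $k$ has $k$ states, and there is one absorbing state. Actions $1,2$ are copies of a choice called *left*. Actions $3,4$ are copies of a choice called *right*.

Put $D_j=(2\gamma)^{j-k}$. Every reward is $1/4$ plus a bonus.

- At level $0$, both choices lead to the absorbing state. Right has bonus $D_0$.
- At level $j\ge1$, left leads to $s_{j-1}$. Right leads to $s'_{j-1}$ and has bonus $D_j/2=\gamma D_{j-1}$.

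All other bonuses are zero. A *configuration* assigns a choice to each non-absorbing state. Let $U(s)$ be the resulting discounted sum of bonuses from $s$.

**A tour of near ties.** Suppose $(U(s_{j-1}),U(s'_{j-1}))=(0,D_{j-1})$. Then a level-$j$ state obtains $0$ by going left and $D_j$ by going right. By induction, both pairs $(0,D_j)$ and $(D_j,0)$ are attainable at every level $j<k$. If instead the pair at level $j-1$ is $(D_{j-1},0)$, both choices at level $j$ give $D_j/2$.

A *move* selects a state that is at level $0$ or whose choices are tied. It assigns that state a choice, possibly its current one.

Any configuration of levels $0,\dots,j$ can be changed into any other by moves on these levels, selecting every state at least once. This is clear for $j=0$. For the induction step, first arrange a tie at level $j$ using the lower levels. Then move each level-$j$ state, and finally put the lower levels in their target configuration.

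There is thus a finite closed tour, of $N$ moves, that selects every non-absorbing state and always assigns left at level $k$.

**Available perturbations.** Put $\xi=2(1-\gamma)D_0$. Suppose that the current policy has $|\alpha_0(s,\cdot)|\le\xi$ at a state $s$. Take any vector $\hat\alpha$ with $|\hat\alpha|\le\xi$ and $\sum_a\pi(a|s)\hat\alpha(a)=0$. Add
$$
\frac{\hat\alpha(a)-\alpha_0(s,a)}{1-\gamma}
$$
to the reward at $(s,a)$, and let the agent of this round have the resulting rewards.

This perturbation has size at most $4D_0$, so rewards stay in $[0,1]$ for large $k$. It has mean zero under the current policy, so it leaves all state values unchanged. It replaces the advantages at $s$ by $\hat\alpha$ and changes no other advantage. We can therefore realize any increment at $s$ such that
$$
\sum_a\Delta x(a)=0,\qquad |\Delta x(a)|\le\eta(1-\gamma)\rho_{\min}\,\xi\,\pi(a|s).\tag{10}
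$$

**Executing the tour.** Let $\Lambda$ be large. Constants below depend on $k$ and $\gamma$, but not on $\Lambda$. Represent left by the logits $(2\Lambda,0,-\Lambda,-\Lambda)$ and right by $(-\Lambda,-\Lambda,2\Lambda,0)$. Initialize at the first configuration of the tour.

We maintain the following invariant: each non-absorbing state, except the one being moved, is within $1$ of its representative in the supremum norm. At such a state, the opposite choice has probability $O(e^{-3\Lambda})$. The two actions of the current choice then have advantages $O(e^{-3\Lambda})$. All four logits move by $O(\eta e^{-3\Lambda})$ per round.

At the state being moved, the action values depend only on lower levels. Hence
$$
|\alpha_0(s,\cdot)|\le(1-\gamma)D_0+O(e^{-3\Lambda})\le\xi,
$$
and (10) is available. Suppose this state currently represents left; the other case is symmetric.

1. Add $(-\Lambda,\Lambda,0,0)$ along a straight line.
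2. Move along a straight line to $0$.
3. Follow the corresponding two segments in reverse to reach the exact representative of the target choice.

On each segment, every coordinate that changes has probability at least $e^{-2\Lambda-2}/4$. By (10), the move can be completed in $O(\Lambda e^{2\Lambda}/\eta)$ rounds.

Repeat the tour forever. Each state waits at most $N$ moves before it is selected again. During this wait it drifts by $O(N\Lambda e^{-\Lambda})$, which is below $1$ for large $\Lambda$. This proves the invariant.

**The error.** The optimal bonus at level $j$ is $D_j$. Going left at level $k$ therefore has normalized gap $(1-\gamma)/2$. At every round, at least $k-1$ states at that level go left with probability $1-O(e^{-3\Lambda})$. For $k\ge4$ and large $\Lambda$,
$$
J_0^\star-J_0(\theta^r)\ge\frac{k-1}{3k+1}\cdot\frac{1-\gamma}2\,\big(1-O(e^{-3\Lambda})\big)\ge\frac{1-\gamma}{10}.\qquad\square
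$$

## D Proof of Theorem 6.1

Fix the agent in the statement and drop its index. Let $a^\star(\cdot)$ be an optimal deterministic policy, with kernel $P_\star$. For each state, define
$$
\Phi_s(\theta)=\log\sum_ae^{\theta(s,a)}-\theta(s,a^\star(s)).
$$
This function is convex and nonnegative, and $\Phi_s(0)=\log A$.

A local step of participant $c'$, from $\pi$ to $\pi'$, changes $\Phi_s$ by $b_s-\eta\alpha_{c'}^\pi(s,a^\star(s))$, where
$$
b_s=\log\sum_a\pi(a|s)e^{\eta\alpha_{c'}^\pi(s,a)} .
$$
Jensen's inequality and Hoeffding's lemma give $0\le b_s\le\eta^2/8$. We also have
$$
b_s=\eta\sum_a\pi'(a|s)\alpha_{c'}^\pi(s,a)-\mathrm{KL}\big(\pi'(\cdot|s)\,\|\,\pi(\cdot|s)\big).
$$
The sum on the right is therefore nonnegative at every state. As in Appendix A, this implies $b_s\le\eta(v_{c'}^{\pi'}(s)-v_{c'}^\pi(s))$. The sum of $b_s$ over a local run is thus at most $\min\{H\eta^2/8,\eta\}$.

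Let $\langle\cdot\rangle$ denote the average over rounds, over the participants in each round, and over local steps. Convexity lets us telescope $\Phi_s$ through the server's averages. Since $|\alpha_{c'}^\pi-\alpha^\pi|\le2\zeta$,
$$
\langle\alpha^\pi(s,a^\star(s))\rangle\le\mathcal E:=2\zeta+\frac{\log A}{\eta RH}+\min\Big\{\frac\eta8,\frac1H\Big\}\qquad\text{for every }s.
$$
The identity $v^\star-v^\pi=(I-\gamma P_\star)^{-1}\alpha^\pi(\cdot,a^\star(\cdot))$ then gives $0\le\langle v^\star-v^\pi\rangle\le\mathcal E/(1-\gamma)$.

The final logits are $\theta^R=\eta RH\,\bar q$, where $\bar q=\langle q_{c'}^\pi\rangle$. Hence
$$
q^\star-\frac{\gamma\mathcal E}{1-\gamma}-\zeta\le\bar q\le q^\star+\zeta .
$$
At each state, the mean of $\bar q$ under $\pi_{\theta^R}$ is within $\log A/(\eta RH)$ of its maximum. The mean optimality gap of $\pi_{\theta^R}$ at each state is therefore at most
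$$
\frac{\gamma\mathcal E}{1-\gamma}+2\zeta+\frac{\log A}{\eta RH}\le\frac{\mathcal E}{1-\gamma}.
$$
Summing these gaps along a discounted trajectory gives $\|v^\star-v^{\pi_{\theta^R}}\|_\infty\le\mathcal E/(1-\gamma)^2$. $\square$
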